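# A note on Enclosing Ellipsoids of Ellipsoids in Õ(√(d/ε)) Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum volume enclosing ellipsoid (MVEE) of $n$ full-dimensional ellipsoids in $\mathbb R^d$. For all $n$, $d$ and $0<\epsilon\le1$, we give a randomized algorithm that, with probability at least $9/10$, finds a $(1+\epsilon)$-approximation and a core set of size $O(d^2/\epsilon)$. It takes $\tilde O(nd^{\omega+1/2}/\sqrt\epsilon)$ arithmetic operations, where $\omega$ is any constant above the matrix multiplication exponent $\omega_0$. Jambawalikar and Kumar's deterministic bound is $O(nd^{\omega+2}/\epsilon)$ and assumes exact root finding. Our algorithm extracts no roots. It also runs in finite precision, where the bit length and conditioning of the input affect only the preprocessing and the final change of coordinates. Lastly, we show that rational arithmetic needs $\Omega(nd^{\omega_0})$ operations for any finite approximation factor, even with randomization, when $n\ge2$, $d\ge7$ and the ellipsoids are given by their quadratic forms.

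## 1 Introduction

Let $\mathcal S=\{E_1,\dots,E_n\}$ be a set of ellipsoids in $\mathbb R^d$, each given by a positive definite matrix $Q_i$ and a center $c_i$:
$$E_i=\{x:(x-c_i)^TQ_i(x-c_i)\le1\}.$$
We write $\mathrm{MVEE}(\mathcal S)$ for the ellipsoid of least volume containing all of them. Computing it is the basic step in building a hierarchy of bounding ellipsoids. An enclosing ellipsoid is a *$\rho$-approximation* if its volume is at most $\rho\operatorname{vol}\mathrm{MVEE}(\mathcal S)$.

Jambawalikar and Kumar [9] and Yıldırım [17] adapted the first-order method for points [10, 11] to this problem. The method makes $O(d^2/\epsilon)$ passes over the input and selects one point per pass. The main theorem of [9] bounds its cost by $O(nd^{\omega+2}/\epsilon)$ in a real number model augmented with polynomial root finding. An analysis in finite precision is left open there. Cutting plane methods [12] make $\tilde O(d^2)$ passes. They and interior point methods [4] depend only polylogarithmically on $1/\epsilon$, and remain preferable when $\epsilon$ is very small.

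More is known for symmetric point sets. The algorithms of [6, 16] use $\tilde O(d/\epsilon)$ iterations for our volume guarantee. Li et al. [13] obtain faster rates on nondegenerate instances, after a setup whose cost depends on the instance.

In this note we reduce the work to that of $\tilde O(\sqrt{d/\epsilon})$ passes. This saves a factor $d^{3/2}/\sqrt\epsilon$ over [9], at the price of randomization and logarithmic factors. More generally, for $0<\delta\le1$ we find an $e^{\delta d}$-approximation with probability at least $9/10$ in
$$\tilde O(nd^\omega/\sqrt\delta)$$
operations. There is no additive polynomial in $d$, so the gain does not require $n\gg d$. For constant $\delta$, our lower bound shows that this is optimal in rational arithmetic, up to logarithms and the slack $\omega-\omega_0$.

We replace each containment constraint by a squared distance penalty and minimize the result with Defazio's accelerated method [7]. Such penalties are well known, and have been combined with stochastic methods before [14]. The new ingredient is Lemma 3: after a small change to the constraints, penalty weight $L$ leaves a violation of only $2/L$ in spectral norm, whatever $n$ and $d$ are.

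Unless stated otherwise, we count the real operations $+,-,\times,/$, comparisons and coin flips. The notation $\tilde O$ hides powers of $\log(2nd/\epsilon)$ or $\log(2nd/\delta)$. Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats finite precision, Section 5 proves the lower bound, and Section 6 lists open problems.

## 2 MVEE using Projections

### 2.1 Formulation

Put $D=d+1$. For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}XY$, $\|X\|$ is the Frobenius norm, and $X=X_+-X_-$ is the splitting into positive and negative parts. Distances and projections refer to this norm.

We use the standard lifting [10]. For $q=(x,t)\in\mathbb R^D$, define positive semidefinite matrices by
$$q^TW_0q=t^2,\qquad q^TW_iq=(x-tc_i)^TQ_i(x-tc_i).$$
Let $W_i(\tau)=(1-\tau)W_0+\tau W_i$ and
$$C_i=\{X: X\preceq W_i(\tau)\text{ for some }\tau\in[0,1]\}.$$
These sets are closed, convex, and closed downward under $\preceq$. Call $X$ *feasible* if $X\succeq0$ and $X\in\bigcap_iC_i$. Let $X^*$ be the feasible matrix of largest determinant, and set
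$$\Gamma(X)=\ln\det X^*-\ln\det X,\qquad E(X)=\{x:(x,1)^TX(x,1)\le1\}.$$
The following facts are standard.

**Lemma 1** *A matrix $X\succeq0$ lies in $C_i$ if and only if $E_i\subseteq E(X)$. There is a constant $\chi_d$ such that every feasible $X\succ0$ satisfies*
$$\operatorname{vol}E(X)\le\chi_d(\det X)^{-1/2},\qquad \operatorname{vol}\mathrm{MVEE}(\mathcal S)=\chi_d(\det X^*)^{-1/2}.$$

*Proof.* The S-lemma [4] states that if $f,g$ are quadratic functions, $g$ is negative somewhere, and $f\le0$ wherever $g\le0$, then $f\le\tau g$ for some $\tau\ge0$. Thus containment gives $X-W_0\preceq\tau(W_i-W_0)$. Evaluating at $(c_i,1)$ shows that $\tau\le1$. The converse is immediate.

Write $(x,1)^TX(x,1)=(x-c)^TP(x-c)+s$. Then $\det X=s\det P$, so $E(X)$ has $\sqrt{s(1-s)^d/\det X}$ times the volume of the unit ball. The numerator is largest at $s=1/D$, and every ellipsoid has a representation with this $s$. □

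### 2.2 The Algorithm

By repeating ellipsoids, assume that $n$ is a power of two. Let $\ell=\log_2(2nd/\delta)$. Let $L\ge64$ be a power of four of order $\ell/\delta$, with a sufficiently large constant factor, and set
$$\eta=1/L,\qquad \theta=\eta/(nD),\qquad R=\ln(9nDL)=O(\ell).$$

The algorithm has two phases. The first translates $c_1$ to the origin and applies a linear map after which
$$\tfrac12I\preceq\Sigma:=\sum_i(Q_i^{-1}+c_ic_i^T)\preceq I.\tag{1}$$
It then *thickens* each ellipsoid, replacing $Q_i^{-1}$ by $Q_i^{-1}+\theta^2I$. The new ellipsoid contains the old one and lies within distance $\theta$ of it. From now on $W_i$, $C_i$, $X^*$ and $\Gamma$ refer to the thickened input.

The second phase improves a feasible matrix $A\succ0$ in rounds. A round begins by finding $\tau_i\in[0,1]$ with $A\preceq W_i(\tau_i)$. It then works in *local coordinates*, in which each form $X$ is replaced by $A^{-1/2}XA^{-1/2}$, so that $A$ becomes $I$. In these coordinates, for $1\le i\le n$, put
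$$S_i(\tau)=W_i\Big(\frac{\tau+\tau_i}2\Big),\qquad K_i=\{X:X\preceq S_i(\tau)\text{ for some }\tau\in[0,1]\}.$$
Since $W_i(\tau_i)\succeq I$ and $W_i(\tau)\succeq0$, we have
$$S_i(\tau)\succeq\tfrac12I,\qquad I\in\tfrac12(I+C_i)\subseteq K_i\subseteq C_i.\tag{2}$$
Let $N=2n$, and let $K_{n+1},\dots,K_N$ all be the positive semidefinite cone. Write $\Pi_i$ for the projection onto $K_i$. The round approximates the minimizer $M$ of
$$G(X)=\frac12\|X-2I\|^2+\frac L2\sum_{i=1}^N\operatorname{dist}(X,K_i)^2.$$

**Algorithm 1** Approximate MVEE

**Require:** $\mathcal S$ and $0<\delta\le1$.

1. Normalize and thicken the input. Set $A\leftarrow I/8$.
2. Repeat lines 3–6 for $\lceil32R\ln L\rceil$ rounds.
3. &emsp;Find $\tau_1,\dots,\tau_n$.
4. &emsp;Approximate $M$ by Algorithm 2.
5. &emsp;$\Theta\leftarrow\frac12(I+M)-\eta I$.
6. &emsp;$A\leftarrow(1-16\eta)A^{1/2}\Theta A^{1/2}+2\eta I$.
7. Return $E(A)$ in the original coordinates.

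A round *succeeds* if the symmetric matrix it stores is within distance $\eta$ of the one that lines 5–6 give for the exact $M$.

Line 4 uses Defazio's Point-SAGA [7], with step size $\gamma=1/(N\sqrt L)$ and a safeguard against large numbers.

**Algorithm 2** Minimizing $G$

**Require:** $K_1,\dots,K_N$ and $L$.

1. Set $X\leftarrow I$ and $g_1,\dots,g_N\leftarrow0$. Maintain $\bar g=\frac1N\sum_ig_i$.
2. Repeat lines 3–6 for $\Theta(\ell/\gamma)$ steps, then return $X$.
3. &emsp;Choose $j$ uniformly. Set $Z\leftarrow X+\gamma(g_j-\bar g)$ and $Z'\leftarrow(Z+2\gamma I)/(1+\gamma)$.
4. &emsp;$X\leftarrow Z'+\frac{\sqrt L}{1+\gamma+\sqrt L}(\Pi_jZ'-Z')$.
5. &emsp;$g_j\leftarrow(Z-X)/\gamma$.
6. &emsp;Replace $X$ or $g_j$ by zero if its norm exceeds $8NLD$.

## 3 Analysis of the Algorithm

We first show that few rounds suffice, and then bound the cost of a round.

**Lemma 2** *After the first phase, $I/4$ is feasible and $W_i\preceq2\theta^{-2}I$. Every matrix that is feasible before or after thickening is at most $9nI$. Thickening lowers the optimal log-determinant by at most $6D\eta$.*

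*Proof.* Before thickening, for a unit vector $u$,
$$\max_{x\in E_i}|u^Tx|=|u^Tc_i|+(u^TQ_i^{-1}u)^{1/2}.$$
By (1), this is at most $\sqrt2$ for every $i$ and at least $(2n)^{-1/2}$ for some $i$. Hence lifted points have length at most $2$ even after thickening, and $I/4$ is feasible. The bound on $W_i$ follows from $|c_i|\le1$.

The convex hull of the sets $\pm E_i$ contains the ball of radius $(2n)^{-1/2}$ about the origin. For feasible $X$, the seminorm $(q^TXq)^{1/2}$ is at most $1$ at $(0,1)$, and so at most $2$ at $(x,0)$ for $x\in E_i$. At any $q=(x,t)$ it is therefore at most $2\sqrt{2n}|x|+|t|\le3\sqrt n|q|$.

Finally, if $X$ is feasible before thickening, then $X/(1+3\sqrt n\,\theta)^2$ is feasible afterwards. □

The next lemma is the main one. It explains why we shrink $C_i$ to $K_i$, and why the semidefinite cone is included $n$ times.

**Lemma 3** *For $i\le n$, let $Y_i=L(M-\Pi_iM)$. Then $0\preceq Y_i\preceq2I$. Moreover, $M\succeq-2\eta I$ and $M-2\eta I\in\bigcap_iC_i$ in local coordinates.*

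*Proof.* The projection of $M$ onto $\{X:X\preceq S\}$ is $M-(M-S)_+$. Hence $Y_i=L(M-S_i(\tau))_+\succeq0$ for some $\tau$. The condition $\nabla G(M)=0$ reads
$$V:=\sum_{i\le n}Y_i=2I-M+nLM_-.\tag{3}$$
Let $v$ be a unit eigenvector of $Y_i$ with eigenvalue $y>0$. By (2),
$$v^TM_+v\ge v^TMv=v^TS_i(\tau)v+y/L\ge\tfrac12.$$
Put $P=M_+^{1/2}$. From $yvv^T\preceq Y_i\preceq V$ and (3),
$$y(Pv)(Pv)^T\preceq PVP=M_+(2I-M_+)\preceq I.$$
Thus $y\,v^TM_+v\le1$, and so $y\le2$.

It follows that $M-2\eta I\preceq\Pi_iM\in C_i$. It also follows that $V\preceq2nI$. Applying (3) to an eigenvector of $M$ with eigenvalue $-m<0$ gives $nLm\le2n$. □

To measure progress, define
$$\mu(X)=\operatorname{tr}(X-I)-\tfrac12\|X-I\|^2=\tfrac D2-\tfrac12\|X-2I\|^2.$$
As $G$ is $1$-strongly convex and $G(I)=D/2$, we have $\frac12\|M-I\|^2\le G(I)-G(M)\le\mu(M)$. Therefore
$$\|M-I\|^2\le2\mu(M)\le D,\qquad 0\le\operatorname{tr}(M-I)\le2\mu(M).\tag{4}$$

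Call $A$ *safe* if $A\succeq\eta I$ and $A+\eta I$ is feasible, in the coordinates of (1). The initial matrix is safe. We compare a round with a short geodesic step toward the optimum, as is done in operator scaling [1].

**Lemma 4** *If $A$ is safe, a successful round produces a safe $A'$ with*
$$\Gamma(A')\le\Big(1-\frac1{32R}\Big)\Gamma(A)+38D\eta.$$
*Also, $\mu(M)\le2\Gamma(A)+12D\eta$.*

*Proof.* Work in local coordinates. Write $X^*=e^H$, where $H$ has eigenvalues $h_j$, so that $\Gamma:=\Gamma(A)=\sum_jh_j$. Optimality of $X^*$ in the direction of $I$ gives $\sum_je^{-h_j}\le D$. Lemma 2 and safety give $e^{h_j}\le9nL$. Hence $|h_j|\le R$.

The function $(e^{-h}-1+h)/h^2=\int_0^1(1-t)e^{-th}\,dt$ is decreasing, and it is at least $1/(2R)$ at $h=R$. Thus
$$\Gamma\ge\sum_j(e^{-h_j}-1+h_j)\ge\|H\|^2/(2R).$$
Let $s=1/(4R)$ and $X=e^{sH}$. This matrix is feasible because $X\preceq(1-s)I+sX^*$. It satisfies $\operatorname{tr}(X-I)\ge s\Gamma$ and $\|X-I\|^2\le4s^2\|H\|^2\le2s\Gamma$. By (2), all penalties vanish at $(I+X)/2$, so
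$$\mu(M)\ge\mu\big(\tfrac12(I+X)\big)\ge\frac{s\Gamma}2-\frac{s\Gamma}4=\frac\Gamma{16R}.\tag{5}$$

By Lemma 3, $\Theta$ is the midpoint of two members of $\bigcap_iC_i$. Also $\frac12(I+M)\succeq\frac25I$, which gives $\Theta\succeq(1-3\eta)\frac12(I+M)\succ0$. So $\Theta$ is feasible. Using $\ln(1+u)\ge u-u^2$ for $u\ge-3/5$, we get
$$\Gamma\ge\ln\det\Theta\ge\tfrac12\mu(M)-6D\eta.\tag{6}$$
This proves the last claim.

Return to the coordinates of (1), and put $\Theta'=A^{1/2}\Theta A^{1/2}$. Success means that
$$A'\succeq(1-16\eta)\Theta'+\eta I,\qquad A'+\eta I\preceq(1-16\eta)\Theta'+16\eta(I/4).$$
Hence $A'$ is safe and $\ln\det A'\ge\ln\det\Theta'-32D\eta$. Now combine (5) and (6). □

We next implement the projections. The following lemma uses the classical Newton–Schulz iteration [8]. Its claim about rounding is needed only in Section 4.

**Lemma 5** *Let $k\ge\log_2(2D)$, and let $Z$ be symmetric with $\|Z\|\le2^k$. With $O(k)$ matrix products and linear combinations, one can compute $Z_+$ to within $2^{-k}$. If $Z\succeq2^{-k}I$, the same holds for $Z^{-1/2}$, $Z^{1/2}$ and $Z^{-1}$. Fixed-point numbers of $O(k^2)$ bits suffice.*

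*Proof.* Suppose first that $Z\succeq2^{-k}I$. Start with $P=2^{-k}I$ and iterate $P\leftarrow\frac12P(3I-ZP^2)$. Each eigenvalue $y$ of $Z^{1/2}P$ starts in $[2^{-3k/2},1]$ and is mapped to $y(3-y^2)/2\in[y,1]$. While $y\le1/2$, it grows by a factor of at least $11/8$. Afterwards, $1-y$ is multiplied by $(1-y)(2+y)/2\le3/4$ in each step. So $O(k)$ steps give $Z^{-1/2}$ to within $2^{-ck}$, for any fixed $c$. One more product gives $Z^{1/2}$ or $Z^{-1}$.

For general $Z$, the matrix $\frac12\big(Z+Z^2(Z^2+\nu^2I)^{-1/2}\big)$ is within $\nu\sqrt D$ of $Z_+$. Take $\nu=2^{-2k}$ and apply the first case with a constant multiple of $k$.

All exact intermediate matrices have norm $2^{O(k)}$. As long as the errors are below $1$, each operation amplifies them by at most $2^{O(k)}$. The total amplification is $2^{O(k^2)}$. We symmetrize the final result. □

**Lemma 6** *Let $S(\tau)$ be affine and $K=\{X:X\preceq S(\tau)\text{ for some }\tau\in[0,1]\}$. Suppose that $Z$, $S(0)$ and $S(1)$ are symmetric with norm at most $2^k$, where $k\ge\log_2(2D)$. In $O(k^2D^\omega)$ operations one can find, each to within $2^{-k}$, the projection of $Z$ onto $K$ and the minimum of*
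$$\phi(\tau)=\|(Z-S(\tau))_+\|^2\qquad(0\le\tau\le1),$$
*together with a $\tau$ attaining that accuracy. It suffices to know the data to $O(k)$ bits and to compute with $O(k^2)$ bits.*

*Proof.* The function $\phi$ is convex, its minimum is $\operatorname{dist}(Z,K)^2$, and
$$\phi'(\tau)=-2\langle(Z-S(\tau))_+,\,S(1)-S(0)\rangle.$$
Bisect $[0,1]$, using Lemma 5 to estimate $\phi'$ to within $\nu=2^{-2k-3}$. If an estimate has absolute value at most $\nu$, stop, since then $\phi(\tau)\le\min\phi+2\nu$. Otherwise its sign is correct. As $\phi$ is $2^{O(k)}$-Lipschitz, the same accuracy is reached within $O(k)$ steps.

Let $\Pi$ be the projection onto $K$. The matrix $P=Z-(Z-S(\tau))_+$ lies in $K$, so
$$\|P-\Pi Z\|^2\le\|P-Z\|^2-\|\Pi Z-Z\|^2\le2\nu.$$
Compute $P$ to within $2^{-k-1}$. Approximate data suffice because $X\mapsto X_+$ is $1$-Lipschitz. □

The contraction argument in the next proof is essentially Defazio's [7]. We include it because our projections are inexact.

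**Lemma 7** *Fix a constant $c$, and let $A$ be safe. Algorithm 2 can be run in $O(N\sqrt L\,\ell^3D^\omega)$ operations so that its output satisfies $\mathbb E\|X-M\|^2\le2^{-c\ell}$. Numbers of $O(\ell^2)$ bits suffice.*

*Proof.* Write $G=\frac1N\sum_if_i$, where
$$f_i(X)=\tfrac12\|X-2I\|^2+\tfrac{NL}2\operatorname{dist}(X,K_i)^2.$$
Each $f_i$ is $1$-strongly convex, and its gradient is $\kappa$-Lipschitz with $\kappa=1+NL$. Set $u=X-M$, $v_i=g_i-\nabla f_i(M)$, $\beta=\gamma^2+\gamma/\kappa$, and
$$\Psi=(1+\gamma)\|u\|^2+\beta\sum_i\|v_i\|^2.$$
The mean $\bar v$ of the $v_i$ equals $\bar g$.

Consider an exact execution of lines 3–5 from any state, and mark new values by $+$. Line 4 minimizes $\gamma f_j(X)+\frac12\|X-Z\|^2$. Hence $g_j^+=\nabla f_j(X^+)$ and
$$u^++\gamma v_j^+=u+\gamma(v_j-\bar v).$$
Strong convexity and cocoercivity give $2\langle u^+,v_j^+\rangle\ge\|u^+\|^2+\|v_j^+\|^2/\kappa$. Squaring the last display and averaging over $j$ yields
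$$\mathbb E\big[(1+\gamma)\|u^+\|^2+\beta\|v_j^+\|^2\big]\le\|u\|^2+\frac{\gamma^2}N\sum_i\|v_i\|^2.$$
Therefore
$$\mathbb E\Psi^+\le\|u\|^2+\Big(\beta-\frac\gamma{N\kappa}\Big)\sum_i\|v_i\|^2\le(1-\gamma/2)\Psi,$$
where we used $1+\gamma\kappa\le2\sqrt L$.

By (4) and $\nabla f_i(I)=-I$, the norms of $M$ and $\nabla f_i(M)$ are at most $4NLD$. So line 6 cannot increase $\Psi$, and initially $\Psi=2^{O(\ell)}$. Line 6, safety and Lemma 2 bound the data of every projection by $2^{O(\ell)}$.

Now $\sqrt\Psi$ is a Euclidean norm of $(u,v_1,\dots,v_N)$. For any fixed $c'$, Lemmas 5 and 6 with $k=O(\ell)$ carry out a step with error at most $\nu=2^{-c'\ell}$ in this norm. The triangle inequality gives
$$(\mathbb E\Psi_{t+1})^{1/2}\le(1-\gamma/4)(\mathbb E\Psi_t)^{1/2}+\nu.$$
The errors contribute at most $4\nu/\gamma$ in total. Thus $O(\ell/\gamma)$ steps suffice, each costing $O(\ell^2D^\omega)$. □

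We can now prove the main result.

**Theorem 1** *For all $n$, $d$ and $0<\delta\le1$, Algorithm 1 uses $O(nd^\omega\delta^{-1/2}\ell^6)$ operations and returns an $e^{\delta d}$-approximation with probability at least $9/10$. In particular, for $0<\epsilon\le1$, a $(1+\epsilon)$-approximation takes*
$$\tilde O\big(nd^{\omega+1/2}/\sqrt\epsilon\big)$$
*operations.*

*Proof.* To carry out line 3, apply Lemma 6 to $A+\eta I\in C_i$. It gives $\tau_i$ with $\|(A+\eta I-W_i(\tau_i))_+\|\le\eta$, and hence $A\preceq W_i(\tau_i)$. Lemma 5 supplies $A^{\pm1/2}$ to the required accuracy. There are $O(\ell^2)$ rounds. By Lemma 7 and Markov's inequality, all of them succeed with probability at least $0.99$. A failed run is cut off at the same operation bound.

Initially $\Gamma\le D\ln(72n)\le DR$. By Lemma 4, the final matrix is safe and has $\Gamma=O(DR/L)$. Our choice of $L$ ensures $\Gamma+6D\eta\le2\delta d$. Lemmas 1 and 2 now give containment and the volume bound. Lemma 7 dominates the cost of a round, which gives the stated total.

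It remains to perform the first phase without square roots. In $O(nd^\omega)$ operations, block elimination inverts the $Q_i$ and finds coordinates in which $\Sigma$ is diagonal. Put $F=\operatorname{diag}(\Sigma,1)$. Scaling $\Sigma$ to $I$ would turn a form $\hat X$ into $X=F^{1/2}\hat XF^{1/2}$. We store $\hat X$ instead. Then $XY$ is stored as $\hat XF\hat Y$, the identity is stored as $F^{-1}$, and $\operatorname{tr}X=\operatorname{tr}\hat XF$. Thickening adds $\theta^2\Sigma$ to $Q_i^{-1}$. The second phase uses matrices only through linear combinations, products and traces, so all of this is rational. The center and matrix of the output are read off the stored form $\hat A$ as in Lemma 1.

For the last claim, take $\delta=\ln(1+\epsilon)/d$. □

The core set guarantee of [9] can be recovered by sampling, as in Maurey's empirical method.

**Theorem 2** *Let $0<\epsilon\le1$. In $\tilde O(nd^{\omega+1/2}/\sqrt\epsilon)$ operations one can find, with probability at least $9/10$, an enclosing ellipsoid $E$ and a subset $\mathcal X\subseteq\mathcal S$ of size $O(d^2/\epsilon)$ such that*
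$$\operatorname{vol}E\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal X).$$

*Proof.* Run Algorithm 1 with $\delta$ a small constant multiple of $\epsilon/d$, and let $E=E(A)$. Execute lines 3–4 once more. By Lemma 4, we can make $\mu=\mu(M)$ and $D\eta$ as small a constant multiple of $\epsilon$ as we wish. Then (4) gives $M\succ0$, so $V=2I-M$.

Work in local coordinates and put $\sigma_i=\langle Y_i,2M-I\rangle$. For $X\in C_i$, the projection inequality and (2) give
$$\langle Y_i,\tfrac12(I+X)\rangle\le\langle Y_i,\Pi_iM\rangle\le\langle Y_i,M\rangle.$$
Thus $\langle Y_i,X\rangle\le\sigma_i$. In particular, $\|Y_i\|\le\operatorname{tr}Y_i\le\sigma_i$. By (4), $\sigma=\sum_i\sigma_i\le D+2\mu$.

Let $\alpha$ be a large constant multiple of $D^2/\epsilon$. If $\alpha\ge n$, take $\mathcal X=\mathcal S$. Otherwise, form $\mathcal X$ from $\alpha$ independent draws with probabilities $\sigma_i/\sigma$. Let $\tilde V$ be the average of $\sigma Y_i/\sigma_i$ over the draws. Then $\mathbb E\tilde V=V$, $\operatorname{tr}\tilde V\le\sigma$, and $\mathbb E\|\tilde V-V\|^2\le\sigma^2/\alpha$. By (4), the nonnegative variable
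$$\xi=\sigma-\operatorname{tr}\tilde V+\|\tilde V-I\|^2$$
has mean at most $6\mu+\sigma^2/\alpha$. So $\xi\le\epsilon/4$ with probability at least $0.99$. Lemmas 6 and 7 give the probabilities accurately enough to draw the whole sample within total variation distance $0.01$.

When $\xi\le\epsilon/4$, we have $\tilde V\succeq I/2$ and $\ln\det\tilde V\ge\sigma-D-\xi$. Let $X\succ0$ be feasible for the thickened sample. Then $\langle\tilde V,X\rangle\le\sigma$, so $\ln\det(\tilde VX)\le\sigma-D$ and $\operatorname{tr}X\le3D$. In the coordinates of (1), this says
$$\ln\det X\le\ln\det A+\epsilon/4,\qquad X\preceq27nD\,I.\tag{7}$$

Finally, let $X\succ0$ be feasible for the unthickened sample. Let $r^2$ be the maximum of $q^TXq$ over the lifted thickened sample. Then (7) applies to $X/r^2$, and so $r\le1+\theta r\sqrt{27nD}\le1+6\eta r$. It follows that
$$\ln\det X\le\ln\det A+\epsilon/4+24D\eta\le\ln\det A+\epsilon/2.$$
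Lemma 1 gives $\operatorname{vol}E\le e^{\epsilon/4}\operatorname{vol}\mathrm{MVEE}(\mathcal X)$. □

## 4 A Finite Precision Variant

Jambawalikar and Kumar [9, Section 6] ask for an overall error analysis, possibly of a redesigned algorithm. The lemmas above already allow for rounding, so little remains to be done.

**Theorem 3** *Suppose that the entries of $Q_i$ and $c_i$ are multiples of $2^{-b}$, that $2^{-b}I\preceq Q_i\preceq2^bI$, and that $|c_i|\le2^b$. For $0<\delta\le1$, with probability at least $9/10$, an $e^{\delta d}$-approximation can be found in*
$$nd^\omega\big(\delta^{-1/2}\ell^{O(1)}+(b+\ell)^{O(1)}\big)$$
*bit operations. It is given by a quadratic inequality with dyadic coefficients, and it contains the input exactly. The second phase uses numbers of $O(\ell^2)$ bits, independently of $b$.*

*Proof.* After the translation, the eigenvalues of $\Sigma$ lie between $2^{-k}$ and $2^k$ for some $k=O(b+\ell)$. On such matrices, the inverse and the inverse square root are $2^{O(k)}$-Lipschitz. So Lemma 5 yields a dyadic matrix $J$, close to $0.85\,\Sigma^{-1/2}$, with $\frac12I\preceq J\Sigma J^T\preceq I$. We take this $J$ as the exact normalizing map. Another $O(n)$ applications of Lemma 5 give the thickened $W_i$ to $O(\ell)$ bits, which is all that Lemma 6 needs.

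By Lemmas 5–7, the second phase runs on $O(\ell^2)$-bit numbers. The mean $\bar g$ is maintained exactly, because $N$ is a power of two. Rounding in lines 5–6 of Algorithm 1 is covered by the definition of success. An overflow can occur only after a failed round, and we then stop. If all rounds succeed, the final dyadic matrix $A$ is safe and hence exactly feasible. Substituting the normalizing map into the inequality for $E(A)$ gives the output.

A recursive bilinear algorithm with rational coefficients multiplies matrices of $w$-bit numbers exactly, using $O(D^\omega)$ operations on numbers of $O(w+\log D)$ bits. The bound follows. □

## 5 A Lower Bound

We model an algorithm as a randomized computation tree. A step reads an input or a real constant, applies one of $+,-,\times,/$, tests a sign, or flips a coin. The output is the matrix and center of an ellipsoid. The notation of this section is independent of that of Sections 2–4.

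We build on two ideas. Andrews and Forbes [3] degenerate a polynomial to a product of leading principal minors, and Andrews [2] extracts a matrix product from such a polynomial. Here we must show that an approximation algorithm pays this cost separately for a constant fraction of the ellipsoids. We use Schönhage's asymptotic sum inequality in the following form [15], [5, Chapters 15 and 20]: *if $m\ge2$ and the direct sum of $r$ tensors of $m\times m$ matrix multiplication is a limit of tensors of rank at most $h$, then $h\ge rm^{\omega_0}$.*

Our instances consist of the unit ball and $n$ ellipsoids centered at the origin, with
$$Q_i=U_i\operatorname{diag}(p_{i1},\dots,p_{i,d-1},\lambda_i)U_i^T$$
and $U_i$ unit lower triangular. We call the diagonal entries the *pivots*. Let $d\ge7$ and $m=\lfloor(d-1)/3\rfloor$.

Fix a tree of depth $T$. Along a path $\pi$, represent each value by a numerator and a denominator, both polynomials in the entries of the $Q_i$. This takes at most three multiplications per step. Let $F_\pi$ be the product of those numerators and denominators that are not identically zero. It has a division-free circuit with at most $5T$ multiplications.

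Expand each of these finitely many nonzero polynomials as $f=\sum_ac_a(U,\lambda)p^a$. Choose integers $w_{i1}>\dots>w_{i,d-1}>0$ so that, in each $f$, a unique exponent $a$ maximizes $\langle w,a\rangle$. Fix $U$ and $\lambda^0$ so that all the corresponding coefficients $c_a(U,\lambda^0)$ are nonzero and $\lambda_i^0\ge\|U_i^{-1}\|^2$. Let $Q(t,\lambda)$ be the instance with $p_{ik}=t^{w_{ik}}$. As $t\to\infty$,
$$f(Q(t,\lambda))=t^{\langle w,a\rangle}\big(g_f(\lambda)+o(1)\big),\qquad g_f:=c_a(U,\cdot).\tag{8}$$
The map $f\mapsto g_f$ is multiplicative.

**Lemma 8** *If $g_{F_\pi}$ depends on $r$ of the variables $\lambda_i$, then $rm^{\omega_0}\le30T$.*

*Proof.* Write $g=g_{F_\pi}$, and let $a$ be the leading exponent of $F_\pi$. For symmetric matrices of variables $A_i$, substitute
$$Q_i=U_i\Lambda_iA_i\Lambda_iU_i^T,\qquad\Lambda_i=\operatorname{diag}(t^{w_{i1}/2},\dots,t^{w_{i,d-1}/2},1),$$
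and put $F_t(A)=t^{-\langle w,a\rangle}F_\pi(Q)$.

Suppose that $A_i$ has triangular factor $U_i'$ and pivots $p_k(A_i)$. Then $Q_i$ has triangular factor $U_i\Lambda_iU_i'\Lambda_i^{-1}$, which tends to $U_i$. Its pivots are $t^{w_{ik}}p_k(A_i)$ for $k<d$, and $p_d(A_i)$. Hence
$$F_t(A)\to F_\infty(A)=g\big(p_d(A_1),\dots,p_d(A_n)\big)\prod_{i}\prod_{k<d}p_k(A_i)^{a_{ik}}.$$
The $F_t$ have bounded degree and converge on an open set. So they converge coefficientwise, and $F_\infty$ is a polynomial.

Suppose that $g$ depends on $\lambda_i$, and let $k<d$. Take $A_i$ to be the identity, except for the block $\begin{pmatrix}s&1\\1&0\end{pmatrix}$ in rows and columns $k,d$. For $j\ne i$, take $A_j=\operatorname{diag}(1,\dots,1,\lambda_j)$ with generic $\lambda_j$. Then $F_\infty=s^{a_{ik}}g(\dots,-1/s,\dots)$. This is a polynomial in $s$, so $a_{ik}\ge1$.

Now take $m\times m$ matrices of variables $X_i,Y_i,Z_i$, and set
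$$A_i=\operatorname{diag}(I_{3m}+S_i,\ I_{d-1-3m},\ \lambda_i^0),\qquad S_i=\begin{pmatrix}0&X_i&Z_i^T\\X_i^T&0&Y_i\\Z_i&Y_i^T&0\end{pmatrix}.$$
For $k\le3m$, let $v$ be the part of column $k$ of $S_i$ above the diagonal, and let $S'$ be the leading block of $S_i$ of order $k-1$. Then
$$p_k(A_i)=1-v^T(I+S')^{-1}v=1-v^Tv+v^TS'v-\cdots.$$
There are no linear terms, so the cubic part of $F_\infty$ is
$$2g(\lambda^0)\sum_i\sum_{j,l,k\le m}a_{i,2m+k}(X_i)_{jl}(Y_i)_{lk}(Z_i)_{kj}.$$
After we keep the $r$ relevant indices and rescale the rows of $Z_i$, this is a direct sum of $r$ matrix multiplication tensors.

Each $F_t$ is computed from affine forms by linear combinations and at most $5T$ multiplications. Let $u_e,u_e'$ be the linear parts of the two factors of multiplication $e$. By induction, the quadratic part of every computed polynomial lies in the span of the products $u_eu_e'$. By a second induction, every cubic part has the form $\sum_eu_eu_e'u_e''$ with linear forms $u_e''$. The part of $F_t$ that is trilinear in $(X,Y,Z)$ therefore has rank at most $6\cdot5T$. Let $t\to\infty$ and apply Schönhage's inequality. □

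**Theorem 4** *Let $n\ge1$, $d\ge7$ and $\rho\ge1$. Suppose that a randomized computation tree returns a $\rho$-approximation with probability at least $2/3$ on every set of $n+1$ ellipsoids in $\mathbb R^d$. Then its depth exceeds*
$$\tfrac1{120}\,n\lfloor(d-1)/3\rfloor^{\omega_0}.$$

*Proof.* Suppose not. Fixing the coins gives finitely many deterministic trees. By (8), in each of them $Q(t,\lambda^0)$ follows a single path $\pi$ for all large $t$. By Lemma 8, $g_{F_\pi}$ depends on at most $n/4$ variables. So there is an index $i$ such that, with probability at least $3/4$, $g_{F_\pi}$ does not depend on $\lambda_i$. Consider such an outcome of the coins. Then none of the factors $g_f$ depends on $\lambda_i$ either.

Obtain $\lambda'$ from $\lambda^0$ by setting its $i$-th coordinate to $(5\rho)^{-2}$. By (8), $Q(t,\lambda')$ also follows $\pi$ for large $t$. Each output number is either zero on both inputs, or its two values have ratio tending to $1$.

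For large $t$, the MVEE of the first input is the unit ball. A correct answer has semi-axes in $[1,\rho]$ and a center of length at most $\rho$. If the first answer is correct, the entries of the second differ from it by $o(1)$, so the second answer lies in the ball of radius $4\rho$. But the $i$-th ellipsoid of the second input contains $5\rho\,U_i^{-T}e_d$, whose last coordinate is $5\rho$.

Thus, for one sufficiently large $t$, the error probabilities on the two inputs sum to at least $3/4$. They can sum to at most $2/3$, a contradiction. □

**Remark:** These instances contain very large numbers. Theorem 4 concerns the model of Theorem 1, and gives no bound on bit complexity.

## 6 Future Work

For constant $\epsilon$, a factor of about $\sqrt d$ separates Theorems 1 and 4. It would be interesting to close this gap uniformly in $n$, including the case of a constant number of ellipsoids. We also do not know whether the bound of Theorem 1 can be attained deterministically. Finally, we have not implemented the algorithm, and its constants and logarithmic factors have not been optimized.
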